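# Encoder Refinement Removes the Conjugacy Offset for Hyperbolic Latent Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lutkus, Wang, Lindemann, and Tu showed that a Lyapunov function for a latent model certifies the original nonlinear system in the encoded coordinates, up to an offset proportional to the conjugacy error. We strengthen this theorem in continuous and discrete time. Suppose that the open-loop latent model has contracting and expanding blocks with margin $m$, and that the conjugacy error on a tube of radius $\delta$ around the encoder is below $m\delta$. We move the encoder by at most $\delta$ in each block so that, with the same latent controller and certificate, only the error in the remaining coordinates causes an offset. Taking both blocks empty recovers the earlier forward-conjugacy bound. Under compactness, isolation, and nondegeneracy conditions, our bound extends to the full state, which converges exponentially if the remaining error is zero, or is smooth and below a threshold. The refined encoder requires simulations of the true system and can be discontinuous. Examples show that neither the remaining offset nor the size of the correction can be reduced in general.

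## I. Introduction

Stability and safety are usually certified by Lyapunov and barrier functions, whose construction becomes expensive as the state dimension grows. One remedy is to encode the state in a few latent coordinates and design the controller and certificate for a latent model. Lutkus, Wang, Lindemann, and Tu [1] quantified what such a design guarantees. If the model has conjugacy error $\gamma$, an $L$-Lipschitz Lyapunov function with continuous-time rate $\rho$ decays along encoded trajectories down to the level $L\gamma/\rho$.

This guarantee leaves a permanent offset, and it says nothing about directions that the encoder discards. The offset is also attained by some systems (Section VII-D), so a better analysis of the same controller cannot always remove it. We therefore ask: *can the encoder be corrected so that the latent certificate transfers without offset and the full state converges?*

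The answer depends on the open-loop latent dynamics. In a contracting direction, model errors are forgotten. In an expanding direction, their entire future effect can be absorbed by a bounded shift of the initial latent state. Only the remaining directions cause an offset. Our contributions are as follows.

1. If the contracting and expanding blocks have margin $m$, and $\gamma<m\delta$ on a tube of radius $\delta$, we construct a refined encoder for which $\gamma$ is replaced in the offset by the error $\gamma_{\rm c}$ in the remaining block (Theorems 1 and 2). For a hyperbolic latent model, $\gamma_{\rm c}=0$.
2. We extend the bound to the full state when the tube is compact, the origin is isolated and nondegenerate, and the certificate dominates the norm (Theorem 3). The offset vanishes if $\gamma_{\rm c}=0$, or if the remaining error is smooth and small. A rank condition then gives exponential stability and a finite-horizon implementation (Theorem 4 and Corollary 1).
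3. We prove a barrier counterpart (Theorem 5) and give matching lower bounds. We also exhibit systems with arbitrarily large $\gamma$ that are unstable with the original encoder and exponentially stable with the refined one.

The theorems cover continuous and discrete time, which require different topological arguments.

### A. Related Work

*Latent stability and safety.* The closest successor of [1] is [2], which treats linear systems. It shows that multi-step reconstruction losses yield approximate invariance and detectability, so that a robust latent gain stabilizes the full state. It also records that [1] leaves the stability of the zero dynamics open. Detectability of linear encoders is studied further in [3]. For nonlinear systems, [4] transfers stability to an invariant manifold, and [5] lifts attracting blocks when the residual is below their tolerance. The safety bound in [6] retains the model-error margin of [1] and adds a margin for discarded information. Our results concern exact convergence of the full nonlinear state on a prescribed region.

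*Reduced order and surrogate models.* Approximate reduction [7] and approximate simulation [8] bound the mismatch between two systems by assuming, or enforcing through feedback, that it has stable dynamics. We allow these dynamics to be unstable. Surrogate-based designs such as [9] obtain exponential stability from proportional error bounds that fit within a robustness margin. We need such a small-gain condition [10] only in the remaining block.

*Origins of the methods.* Our construction is a form of shadowing [11]. The existence proofs adapt Ważewski's retract principle [12] and the degree argument for covering relations [13], and our isolation condition is Conley's [14]. Choosing the nominal state in a tube to minimize a Lyapunov function is an idea from robust model predictive control [15]. Lemma 3 builds on the classical estimate for exponential dichotomies [16].

**Notation.** Norms are Euclidean and $\partial$ denotes the Jacobian. We write $D^+V(z;v):=\limsup_{t\downarrow0}(V(z+tv)-V(z))/t$. An eigenvalue is *neutral* if it lies on the imaginary axis in continuous time, or on the unit circle in discrete time. The constant $C$ may change between occurrences, but never depends on the trajectory.

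## II. Problem Formulation

Consider a plant and a latent model,

$$x^+=f(x,u),\quad x\in\mathbb R^{n_x},\qquad\qquad z^+=f_z(z,u),\quad z\in\mathbb R^{n_z},$$

where $+$ denotes the time derivative or the next state. We are given a $C^1$ encoder $E:\mathbb R^{n_x}\to\mathbb R^{n_z}$ and a latent controller $\pi$, and we set $G(z):=f_z(z,\pi(z))$. The maps $f,f_z,\pi$ are locally Lipschitz, and $f,f_z,\pi,E$ vanish at the origin. In continuous time, the plant is forward complete under bounded inputs. The conjugacy residual is

$$r(x,u):=\begin{cases}\partial E(x)f(x,u)-f_z(E(x),u)&\text{in continuous time},\\ E(f(x,u))-f_z(E(x),u)&\text{in discrete time}.\end{cases}$$

**Definition 1 (Latent Lyapunov Function).** Let $V:\mathbb R^{n_z}\to\mathbb R_{\ge0}$ be positive definite and $L$-Lipschitz, and let $\mathcal Z:=\{V\le\alpha\}$ be compact, with $\alpha>0$. We call $V$ a $\rho$-Lyapunov function if, for all $z\in\mathcal Z$,

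- $D^+V(z;G(z))\le-\rho V(z)$ with $\rho>0$, in continuous time;
- $V(G(z))\le\rho V(z)$ with $\rho\in[0,1)$, in discrete time.

A certificate defined only on an open domain fits this definition after it is truncated at a higher compact sublevel set and extended by a constant.

Put $(\beta,\sigma):=(e^{-\rho},\rho)$ in continuous time and $(\beta,\sigma):=(\rho,1-\rho)$ in discrete time. When $\|r(x,\pi(E(x)))\|\le\gamma$, Theorems 1 and 2 of [1] give, for the controller $\pi\circ E$ on the certified sublevel set,

$$V(E(x_t))\le\beta^tV(E(x_0))+(1-\beta^t)L\gamma/\sigma.\tag{1}$$

Our goal is to improve (1) while keeping $f_z$, $\pi$, $V$, and the latent dimension fixed.

## III. Tube Conjugacy and Hyperbolicity

Split the latent coordinates into stable, center, and unstable blocks, $z=(z^{\rm s},z^{\rm c},z^{\rm u})$. Any block may be empty. Fix $\delta>0$ and a closed set $\Omega\subseteq\mathbb R^{n_x}$ with the origin in its interior. Define a box and a tube by

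$$\mathcal B:=\{e:\|e^{\rm s}\|\le\delta,\ e^{\rm c}=0,\ \|e^{\rm u}\|\le\delta\},\qquad
\mathcal T:=\{(x,z)\in\Omega\times\mathcal Z:E(x)-z\in\mathcal B\}.$$

The *lifted system* reads the center block from the encoder and propagates the other blocks with the model:

$$x^+=f(x,\pi(z)),\qquad (z^{\rm s})^+=G^{\rm s}(z),\qquad (z^{\rm u})^+=G^{\rm u}(z),\qquad z^{\rm c}=E^{\rm c}(x).\tag{2}$$

This is a locally Lipschitz system in $q:=(x,z^{\rm s},z^{\rm u})$. Let $e:=E(x)-z$ and

$$\Delta(z,e):=f_z(z+e,\pi(z))-f_z(z,\pi(z)).$$

Along (2) we have $E(x)^+=G(z)+\Delta+r$, where $r=r(x,\pi(z))$. Therefore

$$e^+=(\Delta^{\rm s}+r^{\rm s},\,0,\,\Delta^{\rm u}+r^{\rm u}),\qquad z^+=G(z)+d,\qquad d:=(0,\,\Delta^{\rm c}+r^{\rm c},\,0).\tag{3}$$

**Definition 2 (Tube Conjugacy Errors).** We set $\gamma:=\sup_{\mathcal T}\|r(x,\pi(z))\|$ and $\gamma_{\rm c}:=\sup_{\mathcal T}\|d\|$.

Thus $\gamma$ tests the model at the inputs $\pi(z)$ for $z$ near $E(x)$, whereas [1] tests it only at $z=E(x)$.

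**Definition 3 (Hyperbolic Splitting).** The splitting has margin $m>0$ if the following hold for all $z\in\mathcal Z$ and $e\in\mathcal B$. In continuous time,

$$\langle e^{\rm s},\Delta^{\rm s}\rangle\le-m\delta^2\ \text{ if }\|e^{\rm s}\|=\delta,\qquad
\langle e^{\rm u},\Delta^{\rm u}\rangle\ge m\delta^2\ \text{ if }\|e^{\rm u}\|=\delta.$$

In discrete time, for a fixed orthogonal matrix $Q$,

$$\|\Delta^{\rm s}\|\le(1-m)\delta,\qquad
\langle Qe^{\rm u},\Delta^{\rm u}\rangle\ge(1+m)\delta^2\ \text{ if }\|e^{\rm u}\|=\delta.$$

Conditions on empty blocks are void. We call the model *hyperbolic* if the center block is empty.

Definition 3 involves only latent quantities. Every linear model $f_z=A_zz+B_zu$ satisfies it in suitable linear coordinates, with $m$ independent of $\delta$. Indeed, take the spectral splitting of $A_z$ with adapted inner products, and let $Q$ be the orthogonal polar factor of the unstable block. Then $\Delta^{\rm c}=0$, so $\gamma_{\rm c}$ is the error in the neutral modes alone.

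We call $\Omega$ (respectively $\mathcal Z$) *trapping* if every solution of (2) starting in $\mathcal T$ has $x_t\in\Omega$ (respectively $z_t\in\mathcal Z$) for all sufficiently small $t>0$, or for $t=1$ in discrete time. The choice $\Omega=\mathbb R^{n_x}$ is always trapping. A smaller choice avoids measuring errors over unbounded fibers of $E$.

**Assumption 1.** The set $\Omega$ is trapping, the splitting has margin $m$, and $\gamma<m\delta$.

Finally, define

$$S(x):=\{z:\text{the solution of (2) from }(x,z)\text{ lies in }\mathcal T\text{ for all }t\ge0\},\qquad \mathcal X:=\{x:S(x)\ne\emptyset\}.$$

We show below that each $S(x)$ is compact.

**Definition 4 (Refined Encoder and Controller).** For $x\in\mathcal X$, let $E_*(x)$ be any minimizer of $V$ on $S(x)$. Choose re-encoding times $0=t_0<t_1<\cdots$, either finitely many or tending to infinity. The refined controller sets $z=E_*(x)$ at these times and follows (2) between them.

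In discrete time with $t_k=k$, this is the static feedback $\pi\circ E_*$. All bounds below are uniform in the re-encoding times.

## IV. Latent Lyapunov Functions

The main task is to show that $S(x)$ is nonempty, even though the mismatch $e$ may have unstable dynamics. We prove this for a general set $\mathcal Z$, so that it also applies to barrier functions.

### A. Continuous Time Results

**Lemma 1 (Latent Shadowing, Continuous Time).** Let Assumption 1 hold. Let $\mathcal Z$ be closed and trapping, with $\pi$ bounded on $\mathcal Z$. Then every $S(x)$ is compact. If $x\in\Omega$ and the closed $\delta$-ball around $E(x)$ lies in $\mathcal Z$, then this ball meets $S(x)$.

*Proof.* A solution cannot blow up while in $\mathcal T$, because its input is bounded and $z\in E(x)-\mathcal B$. A solution that does not stay in $\mathcal T$ forever therefore reaches its open complement, as do nearby solutions. Hence $S(x)$ is a closed subset of $E(x)-\mathcal B$.

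Let $\mathbb B$ be the closed $\delta$-ball in the unstable block. For $v\in\mathbb B$, start (2) at $(x,E(x)-(0,0,v))\in\mathcal T$. Let $\tau(v)$ be the supremum of the times up to which this solution stays in $\mathcal T$. Suppose, for a contradiction, that every $\tau(v)$ is finite.

At points of $\mathcal T$, equation (3) gives

$$\tfrac12\tfrac{d}{dt}\|e^{\rm s}\|^2\le-\delta(m\delta-\gamma)<0\quad\text{if }\|e^{\rm s}\|=\delta,$$

$$\tfrac12\tfrac{d}{dt}\|e^{\rm u}\|^2\ge\delta(m\delta-\gamma)>0\quad\text{if }\|e^{\rm u}\|=\delta.$$

Since $\Omega$ and $\mathcal Z$ are trapping, a solution can leave only through $\|e^{\rm u}\|=\delta$, and it leaves as soon as it gets there. Thus, for $t\le\tau(v)$,

$$t=\tau(v)\iff\|e^{\rm u}_t(v)\|=\delta.\tag{4}$$

If the unstable block is empty, this is already a contradiction.

Otherwise, let $v_j\to v$. Since $\|e^{\rm u}_t(v)\|>\delta$ just after $\tau(v)$, continuous dependence gives $\limsup_j\tau(v_j)\le\tau(v)$. Every limit point $\tau'$ of $\tau(v_j)$ satisfies $\|e^{\rm u}_{\tau'}(v)\|=\delta$, so $\tau'=\tau(v)$ by (4). Hence $\tau$ is continuous, and it vanishes on $\partial\mathbb B$. The map $v\mapsto e^{\rm u}_{\tau(v)}(v)$ is then a continuous retraction of $\mathbb B$ onto $\partial\mathbb B$, which is impossible. ∎

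**Theorem 1 (Refined Stability Guarantee, Continuous Time).** Let $V$ be a $\rho$-Lyapunov function, let Assumption 1 hold, and suppose $L\gamma_{\rm c}/\sigma<\alpha$.

(i) Every $x\in\Omega$ with $V(E(x))\le\alpha-L\delta$ belongs to $\mathcal X$ and satisfies $V(E_*(x))\le V(E(x))+L\delta$.

(ii) Under the refined controller, $\mathcal X$ is forward invariant. For all $x_0\in\mathcal X$ and $t\ge0$, we have $(x_t,z_t)\in\mathcal T$ and

$$V(E_*(x_t))\le V(z_t)\le\beta^tV(E_*(x_0))+(1-\beta^t)\,L\gamma_{\rm c}/\sigma.\tag{5}$$

*Proof.* At points of $\mathcal T$, equation (3) and the Lipschitz bound give

$$D^+V(z;\dot z)\le-\rho V(z)+L\|d\|.$$

The right side is negative when $V(z)=\alpha$, so $\mathcal Z$ is trapping. For $x$ as in (i), we have $V\le V(E(x))+L\delta\le\alpha$ on the $\delta$-ball around $E(x)$. Lemma 1 proves (i).

The relation $z\in S(x)$ is preserved by (2). Each re-encoding is therefore well defined, preserves this relation, and cannot increase $V(z)$. Applying the comparison lemma between re-encodings yields

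$$V(z_t)\le\beta^tV(z_0)+L\int_0^t\beta^{t-s}\|d_s\|\,ds.\tag{6}$$

Now (5) follows from $\|d_s\|\le\gamma_{\rm c}$ and $z_t\in S(x_t)$. ∎

### B. Discrete Time Results

Exit times are not continuous in discrete time, so we use the Brouwer degree in place of a retraction.

**Lemma 2 (Latent Shadowing, Discrete Time).** The statement of Lemma 1 holds in discrete time.

*Proof.* Compactness of $S(x)$ follows from continuity of (2). Use the same initial conditions as in Lemma 1. If the state is in $\mathcal T$, its successor is in $\Omega\times\mathcal Z$, and the stable block, if present, satisfies $\|(e^{\rm s})^+\|\le(1-m)\delta+\gamma<\delta$. Only the constraint on $e^{\rm u}$ can fail. This proves the claim if the unstable block is empty.

Otherwise, put $g_t(v):=e^{\rm u}_t(v)$ and

$$K_t:=\{v:\|g_j(v)\|\le\delta,\ 0\le j\le t\},\qquad U_t:=\{v:\|g_j(v)\|<\delta,\ 0\le j\le t\}.$$

The sets $K_t$ are compact and nested, and the sets $U_t$ are open. For $v\in K_t$, the solution lies in $\mathcal T$ up to time $t$. If also $\|g_t(v)\|=\delta$, then

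$$\langle Qg_t(v),g_{t+1}(v)\rangle\ge(1+m)\delta^2-\gamma\delta>\delta^2,\tag{7}$$

and in particular $\|g_{t+1}(v)\|>\delta$.

At a point of $\partial U_t\subseteq K_t\setminus U_t$, some $j\le t$ has $\|g_j\|=\delta$. The last observation forces $j=t$, so (7) holds on $\partial U_t$. The straight-line homotopy from $Qg_t$ to $g_{t+1}$ therefore has no zero on $\partial U_t$. Moreover, all zeros of $g_{t+1}$ in $U_t$ lie in $U_{t+1}$. Excision and homotopy invariance give

$$\deg(g_{t+1},U_{t+1},0)=\deg(g_{t+1},U_t,0)=\det Q\cdot\deg(g_t,U_t,0).$$

Since $g_0$ is the identity, all these degrees are $\pm1$. Every $K_t$ is thus nonempty, and any $v\in\bigcap_tK_t$ gives the required point of $S(x)$. ∎

**Theorem 2 (Refined Stability Guarantee, Discrete Time).** The statement of Theorem 1 holds in discrete time. In particular, under its hypotheses, the feedback $\pi\circ E_*$ satisfies

$$V(E_*(x_t))\le\rho^tV(E_*(x_0))+\frac{L\gamma_{\rm c}}{1-\rho},\qquad x_0\in\mathcal X.$$

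*Proof.* On $\mathcal T$ we have $V(z^+)\le\rho V(z)+L\|d\|<\alpha$, so $\mathcal Z$ is trapping, and Lemma 2 gives (i). As before, re-encoding preserves $z\in S(x)$ and does not increase $V(z)$. By induction,

$$V(z_t)\le\beta^tV(z_0)+L\sum_{s=0}^{t-1}\beta^{t-1-s}\|d_s\|,\tag{8}$$

which gives (5). ∎

**Remark 1 (Comparison with [1]).** Place every coordinate in the center block and take $\Omega=\mathbb R^{n_x}$. Then $E_*=E$, and $\gamma_{\rm c}=\gamma$ is the forward-conjugacy error of [1]. Every $m$ is a margin, so $\delta$ may be arbitrarily small, and (5) becomes (1). At the other extreme, for a hyperbolic model and $x_0$ as in (i),

$$V(E_*(x_t))\le\beta^t\big(V(E(x_0))+L\delta\big).$$

The model error now affects only the transient.

## V. Convergence of the Full State

So far we have controlled $E_*(x_t)$, which determines $E(x_t)$ only up to the box $\mathcal B$. We now control $x_t$ itself, treating both time domains together.

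**Assumption 2.**

(a) *Compactness.* The tube $\mathcal T$ is compact.

(b) *Isolation.* The only solution of $x^+=f(x,0)$ that is defined for all positive and negative times and stays in $\Omega\cap E^{-1}(\mathcal B)$ is $x\equiv0$.

(c) *Nondegeneracy.* The Jacobian $A$ of $f(\cdot,0)$ at the origin exists, and $\partial E^{\rm c}(0)v\ne0$ for every complex eigenvector $v$ of $A$ with a neutral eigenvalue.

If the center block is empty, (c) says that $A$ has no neutral eigenvalue. Condition (b) does not require stability. For example, it holds for a gradient flow whose only critical point is the origin: a bounded complete orbit tends to the origin at both ends, so the potential is constant along it.

**Lemma 3 (Latent-to-State Gain).** Under Assumption 2, there are $\Gamma>0$ and $\lambda_0\in(0,1)$ with the following property. Let $x_t$ solve the plant with $u_t=\pi(z_t)$, where $z_t$ is any measurable signal with $(x_t,z_t)\in\mathcal T$ for all $t\ge0$. Then, for every $\lambda\in[\lambda_0,1]$,

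$$\|x_t\|\le\Gamma\Big(\lambda^t\|x_0\|+\sup_{s\ge0}\lambda^{|t-s|}\|z_s\|\Big).\tag{9}$$

*Proof.* Integrals denote sums in discrete time. By (c), no unobservable eigenvalue of $(A,\partial E^{\rm c}(0))$ is neutral. Pole placement gives a matrix $H$ such that $\hat A:=A+H\,\partial E^{\rm c}(0)$ has no neutral eigenvalue. Write $x^+=\hat Ax+w$. Since $z^{\rm c}=E^{\rm c}(x)$ on $\mathcal T$,

$$w=[f(x,\pi(z))-f(x,0)]-Hz^{\rm c}+[f(x,0)-Ax]+H[E^{\rm c}(x)-\partial E^{\rm c}(0)x].$$

The trajectory is bounded. Solving its stable component forward from $0$ and its unstable component backward from $\infty$ gives

$$\|x_t\|\le K\mu^t\|x_0\|+K\int_0^\infty\mu^{|t-s|}\|w_s\|\,ds,\tag{10}$$

where $K>0$ and $\mu\in(0,1)$ depend only on $\hat A$. Fix $\lambda_0\in(\mu,1)$, and set

$$J:=\int_{-\infty}^{\infty}(\mu/\lambda_0)^{|s|}\,ds,\qquad\kappa:=\frac1{2KJ}.$$

By the formula for $w$, there is $\epsilon>0$ such that, on $\mathcal T$,

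$$\|w\|\le\kappa\|x\|+C\|z\|\ \text{ if }\|x\|\le\epsilon,\qquad \|w\|\le C\ \text{ always}.\tag{11}$$

We claim that there is an integer $\tau\ge1$, independent of the trajectory, such that

$$t\ge\tau\ \text{ and }\ \sup_{|s-t|\le\tau}\|z_s\|\le1/\tau\quad\Longrightarrow\quad\|x_t\|\le\epsilon.\tag{12}$$

If not, take a counterexample for each $\tau$ and shift its time $t$ to zero. The shifted state trajectories are uniformly bounded, and uniformly Lipschitz in continuous time. A subsequence converges locally uniformly to a complete solution $\bar x$ of the unforced plant, with $(\bar x_s,0)\in\mathcal T$ for all $s$ and $\|\bar x_0\|\ge\epsilon$. This contradicts (b).

For $t\le\tau$, the bound $\|f(x,\pi(z))\|\le C(\|x\|+\|z\|)$ on $\mathcal T$ and Grönwall's inequality give

$$\|x_t\|\le C\Big(\|x_0\|+\sup_{s\le t}\|z_s\|\Big).\tag{13}$$

Now fix $\theta>0$ and define

$$\omega_t:=\theta+\lambda^t\|x_0\|+\sup_{s\ge0}\lambda^{|t-s|}\|z_s\|.$$

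Then $\omega_s\le\lambda_0^{-|t-s|}\omega_t$. By (12) and (13), $\|x_t\|>\epsilon$ implies $\omega_t\ge\lambda_0^\tau\min\{1/\tau,\epsilon/C\}$. Together with (11), this shows that

$$\|w_t\|\le\kappa\|x_t\|+C\omega_t\quad\text{for all }t,$$

with $C$ independent of $\lambda$ and $\theta$. The number $P:=\sup_t\|x_t\|/\omega_t$ is finite, and (10) gives $P\le K+KJ(\kappa P+C)$. Hence $P\le2K(1+JC)=:\Gamma$. Letting $\theta\to0$ proves (9). ∎

Below we assume $V(z)\ge\|z\|$ on $\mathcal Z$. This accommodates quadratic certificates. If $V\ge c_1\|z\|^2$ and $\|\nabla V\|\le c_2\|z\|$, then $\sqrt{V/c_1}$ is a Lipschitz Lyapunov function with rate $\rho/2$, or $\sqrt\rho$ in discrete time.

**Theorem 3 (Full-State Guarantee).** Assume the hypotheses of Theorem 1 or 2, Assumption 2, and $V(z)\ge\|z\|$ on $\mathcal Z$.

(i) There are $C>0$ and $\lambda\in(0,1)$ such that, under the refined controller, every $x_0\in\mathcal X$ satisfies

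$$\|x_t\|+\|z_t\|\le C\lambda^t(\|x_0\|+\|z_0\|)+(\Gamma+1)L\gamma_{\rm c}/\sigma.$$

(ii) Suppose that $\|d\|\le\eta(\|x\|+\|z\|)$ on $\mathcal T$, with $(\Gamma+1)L\eta<\sigma$. This holds in particular if $\gamma_{\rm c}=0$. Then, for some $C>0$ and $\lambda\in(0,1)$,

$$\|x_t\|+\|z_t\|\le C\lambda^t(\|x_0\|+\|z_0\|).\tag{14}$$

(iii) Suppose that $\mathcal T$ contains the ball $\|q\|\le R$, and that $d$, as a function of $q$, has an $M$-Lipschitz Jacobian on this ball. Then the hypothesis of (ii) holds whenever

$$\gamma_{\rm c}<\min\left\{\frac{2MR^2}{9},\ \frac{\sigma^2}{2ML^2(\Gamma+1)^2}\right\}.$$

*Proof.* (i) By (5), $\|z_s\|\le L\beta^s\|z_0\|+L\gamma_{\rm c}/\sigma$. Insert this into (9) with $\lambda=\max\{\lambda_0,\beta\}$, and use $\lambda^{|t-s|}\beta^s\le\lambda^t$.

(ii) For $\lambda>\beta$, let $g(\lambda):=1/(\rho+\ln\lambda)$ in continuous time and $g(\lambda):=1/(\lambda-\rho)$ in discrete time. Since $g(1)=1/\sigma$, we can choose $\lambda\in(\max\{\lambda_0,\beta\},1)$ with $(\Gamma+1)L\eta\,g(\lambda)<1$. For $\theta>0$, put

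$$\omega_t:=\theta+\lambda^t(\|x_0\|+\|z_0\|),\qquad P:=\sup_t\|z_t\|/\omega_t<\infty.$$

Since $\omega_s\le\lambda^{-|t-s|}\omega_t$, Lemma 3 gives $\|x_t\|\le\Gamma(1+P)\omega_t$. Substituting into (6) or (8) gives

$$P\le L+L\eta\,g(\lambda)\big(\Gamma+(\Gamma+1)P\big).$$

Thus $P$ is bounded independently of $\theta$ and of the trajectory. Letting $\theta\to0$ proves (14).

(iii) We use Landau's interpolation argument [17]. Assume $\gamma_{\rm c}>0$, and set $\ell:=\sqrt{2\gamma_{\rm c}/M}$ and $\eta:=\sqrt{2M\gamma_{\rm c}}$. If $\|q\|\ge\ell/2$, then $\|d(q)\|\le\gamma_{\rm c}\le\eta\|q\|$.

If $\|q\|\le\ell/2$ and $\|v\|=1$, the points $q\pm\ell v$ lie in the ball, because $3\ell/2\le R$. Taylor's formula gives

$$\|\partial d(q)v\|\le\frac{\|d(q+\ell v)-d(q-\ell v)\|}{2\ell}+\frac{M\ell}{2}\le\frac{\gamma_{\rm c}}{\ell}+\frac{M\ell}{2}=\eta.$$

Since $d(0)=0$, we again obtain $\|d(q)\|\le\eta\|q\|$. Finally, $\|q\|\le\|x\|+\|z\|$, and the second bound on $\gamma_{\rm c}$ is equivalent to $(\Gamma+1)L\eta<\sigma$. ∎

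**Remark 2 (The Unmodified Encoder).** When all coordinates are in the center block, $\|z_0\|=\|E(x_0)\|\le C\|x_0\|$. Under their hypotheses, parts (ii) and (iii) then prove exponential stability of the full state for the original controller $\pi\circ E$ of [1]. Our constant $\Gamma$ comes from a compactness argument, but any explicit constant satisfying the conclusion of Lemma 3 can replace it.

**Remark 3 (Necessity of Isolation).** Assumption 2(b) is necessary for the refined controller to satisfy (14) on a compact tube. Suppose $\bar x$ violates it, with $\bar x_0\ne0$. Then $(\bar x_t,0)$ solves (2) in $\mathcal T$, so $E_*(\bar x_t)=0$. For every $T$, the closed loop started at $\bar x_{-T}$ reaches $\bar x_0$ at time $T$, contradicting (14).

In general $\|z_0\|\le\|E(x_0)\|+\sqrt2\,\delta$, so (14) gives uniform exponential convergence. To obtain stability, we also want $z_0$ to be small when $x_0$ is small. Let $W$ be the stable subspace of the linearization of (2) at $q=0$, and let $\Pi:W\to\mathbb R^{n_x}$ be the projection onto $x$.

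**Theorem 4 (Exponential Stability and Exact Conjugacy).** Assume the hypotheses of Theorem 3(ii), and let $f,f_z,\pi,E$ be $C^k$ near the origin, with $1\le k<\infty$.

(i) If $\Pi$ is surjective, then $\mathcal X$ is a neighborhood of the origin and

$$\|x_t\|+\|z_t\|\le C\lambda^t\|x_0\|\qquad\text{for all }x_0\in\mathcal X.\tag{15}$$

(ii) If $\Pi$ is bijective, then $E_*$ is $C^k$ near the origin. If also $\gamma_{\rm c}=0$, the closed-loop forward-conjugacy error of $E_*$ is zero there.

*Proof.* We use the strong stable manifold theorem [18, §5], which also holds for noninvertible maps. For $\lambda<1$ sufficiently close to $1$, it provides a local $C^k$ manifold $\mathcal W$ tangent to $W$ with two properties. Solutions starting on $\mathcal W$ satisfy $\|q_t\|\le C\lambda^t\|q_0\|$. Conversely, every solution with $\sup_t\lambda^{-t}\|q_t\|$ sufficiently small lies on $\mathcal W$. We increase the rate $\lambda$ in (14) if necessary.

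(i) The projection of $\mathcal W$ onto $x$ is a submersion at the origin. It has a local $C^k$ section, which we write as $x\mapsto(x,\zeta(x))$ with $\zeta(0)=0$. The origin is interior to $\mathcal T$ in the coordinates $q$, so $\zeta(x)\in S(x)$ for small $x$. Therefore

$$\|E_*(x)\|\le V(E_*(x))\le V(\zeta(x))\le C\|x\|.$$

Since $E_*$ is bounded, $\|E_*(x)\|\le C\|x\|$ holds on all of $\mathcal X$. Now (15) follows from (14).

(ii) Near the origin, $\mathcal W$ is the graph of $\zeta$. For small $x_0$, apply (15) with no re-encoding after time zero. The resulting solution of (2) lies on $\mathcal W$. Hence $E_*=\zeta$ near the origin, and $z_t=E_*(x_t)$ along this solution. If $\gamma_{\rm c}=0$, then $z^+=G(z)$, which is exact conjugacy. ∎

The definition of $E_*$ involves an infinite horizon. For stabilization, a finite horizon suffices.

**Corollary 1 (Finite-Horizon Implementation).** Assume the hypotheses of Theorem 4(i), and fix $C\ge1$ and $\lambda$ from (15). Let $E_N(x)$ minimize $\max_{0\le t\le N}\lambda^{-t}\|x_t\|$ over those $z$ for which the solution of (2) from $(x,z)$ stays in $\mathcal T$ up to time $N$. For all sufficiently large $N$, we have $C^{1/N}\lambda<1$, and re-encoding with $E_N$ every $N$ time units gives

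$$\|x_t\|\le C\,(C^{1/N}\lambda)^t\|x_0\|,\qquad x_0\in\mathcal X.$$

*Proof.* For $x\in\mathcal X$, the feasible set is compact and contains $E_*(x)$. The minimum therefore exists and is at most $C\|x\|$. Since $\mathcal X$ is a bounded neighborhood of the origin, for large $N$ the bound $\|x_N\|\le C\lambda^N\|x\|$ places $x_N$ in $\mathcal X$. Iterating gives $\|x_t\|\le C^{j+1}\lambda^t\|x_0\|$ for $jN\le t\le(j+1)N$. ∎

This optimization has at most $n_z$ variables. It need not be convex, and each evaluation simulates the true plant.

## VI. Latent Barrier Functions

Let $\mathcal S_x$ be a safe set and, as in [1], let $\mathcal S_z:=(E(\mathcal S_x^c))^c$. Let $h:\mathbb R^{n_z}\to\mathbb R$ be $L$-Lipschitz, and build the tube from $\mathcal Z:=\{h\ge-b\}$. We call $h$ an $a$-barrier function if, on $\mathcal Z$,

- $D^+(-h)(z;G(z))\le ah(z)$ with $a>0$, in continuous time;
- $h(G(z))\ge(1-a)h(z)$ with $a\in(0,1]$, in discrete time.

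**Theorem 5 (Refined Safety Guarantee).** Let $h$ be an $a$-barrier function, let Assumption 1 hold, and let $\pi$ be bounded on $\mathcal Z$. Suppose $b>L\gamma_{\rm c}/a$ and $\mathcal Z+\mathcal B\subseteq\mathcal S_z$. Then, for any selection $E_*(x)\in S(x)$, the refined controller renders $\mathcal X$ forward invariant, and

$$\{x\in\Omega:h(E(x))\ge L\delta-b\}\subseteq\mathcal X\subseteq\mathcal S_x.$$

*Proof.* In continuous time, $D^+(-h)(z;\dot z)\le-ab+L\gamma_{\rm c}<0$ at points of $\mathcal T$ with $h(z)=-b$. In discrete time, $h(z^+)\ge-(1-a)b-L\gamma_{\rm c}>-b$ on $\mathcal T$. Thus $\mathcal Z$ is trapping, and Lemma 1 or 2 gives the first inclusion. The second follows from $E(\mathcal X)\subseteq\mathcal Z+\mathcal B$. Invariance holds because (2) and re-encoding both preserve $z\in S(x)$. ∎

For a hyperbolic model, $b$ can be arbitrarily small. It then suffices that $\{h\ge-b-\sqrt2L\delta\}\subseteq\mathcal S_z$. Unlike the margin $L\gamma/a$ in [1], this margin does not involve the barrier rate.

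## VII. Case Studies

### A. A Saddle with Arbitrarily Large Conjugacy Error

Let $x=(\xi,y)\in\mathbb R\times\mathbb R^n$ and

$$\dot\xi=\xi+\phi(y)+u,\qquad\dot y=-y+\xi\nabla\phi(y).$$

Here $\phi$ is $C^2$, both $\phi$ and $\nabla\phi$ are bounded, $\phi(0)=0$, and $\phi(y)\langle y,\nabla\phi(y)\rangle\ge0$. Any multiple of $\tanh\langle c,y\rangle$ qualifies. Take

$$E(x)=\xi,\qquad f_z=z+u,\qquad\pi(z)=-(1+\rho)z,\qquad V=|z|.$$

With $p:=\nabla\phi(0)$, the controller $\pi\circ E$ has closed-loop Jacobian $\begin{bmatrix}-\rho&p^{\mathsf T}\\p&-I\end{bmatrix}$. The origin is therefore unstable whenever $\|p\|^2>\rho$.

The latent coordinate forms an unstable block with $m=1$, and $\gamma_{\rm c}=0$. Choose $\delta>\sup|\phi|$ and $\Omega=\{\|y\|\le Y\}$, with $Y>(\alpha+\delta)\sup\|\nabla\phi\|$. Then Assumptions 1 and 2(a) hold.

The unforced plant is the gradient flow of $(\|y\|^2-\xi^2)/2-\xi\phi(y)$. A critical point has $\xi=-\phi(y)$ and $\|y\|^2=-\phi(y)\langle y,\nabla\phi(y)\rangle\le0$, so it is the origin. This gives Assumption 2(b). The eigenvalues of $A$ belong to $\{\nu,-\nu,-1\}$, where $\nu=\sqrt{1+\|p\|^2}$, which gives 2(c). Finally,

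$$W=\left\{\xi+\frac{\langle p,y\rangle}{1+\nu}=\frac{1+\rho}{\nu+\rho}\,z\right\},$$

so $\Pi$ is bijective. By Theorem 4, the refined controller is exponentially stabilizing for every such $\phi$ and every $\rho>0$. For large $\alpha$ and $Y$, the set $\mathcal X$ contains any prescribed bounded set.

### B. Smooth Plants near a Hyperbolic Equilibrium

Let $f$ be $C^k$, with a stabilizable linearization that has $n_+\ge1$ unstable eigenvalues and no neutral ones. Use unstable and stable modal coordinates $(\xi,y)$ with adapted inner products. Take $E(x)=\xi$, let $f_z$ be the linearized $\xi$-equation, and let $\pi$ be any stabilizing linear gain for it. Let $V\ge\|\cdot\|$ be a Lyapunov norm for $G$.

Set $\delta=\epsilon$, $\alpha=2L\epsilon$, and $\Omega=\{\|y\|\le Y\epsilon\}$. On the tube, the input is $O(\epsilon)$ uniformly in $Y$, and for fixed $Y$ the nonlinear terms are $o(\epsilon)$. Thus Assumption 1 holds if we first take $Y$ large and then $\epsilon$ small. Assumption 2 holds for small $\epsilon$, since a hyperbolic equilibrium is an isolated invariant set. Moreover, $W=\{z=\xi\}$.

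Theorem 4 now gives, near the origin, a stabilizing $C^k$ encoder of dimension $n_+$ whose closed loop is exactly conjugate to a linear latent system. No nonresonance condition is needed. This is a local, closed-loop, nonlinear counterpart of the exact linear construction in [2, §3.1].

### C. A Model with the Wrong Input Sign

In discrete time, consider

$$x^+=2x+u-2\sin u,\qquad E(x)=x,\qquad f_z=2z+u.$$

The gains $u=Kz$ that stabilize the model are $K\in(-3,-1)$. Each gives the plant the unstable multiplier $2-K$. Linear examples in which no gain stabilizes both systems appear in [2].

Take $\pi(z)=-3z/2$, $V=|z|$, $\Omega=\mathbb R$, and $\delta=3$. Then $m=1$, $\gamma\le2$, $A=2$, and $W=\{z=-x\}$, so all hypotheses of Theorem 4 hold. The feedback $\pi\circ E_*$ is exponentially stabilizing from $|x|\le\alpha-3$, and $E_*(x)=-x+o(x)$.

Discontinuity is unavoidable here. Let $\tilde E$ be continuous on $[0,14]$, with $\tilde E(0)=0$ and $|\tilde E-E|\le3$, and let $F$ be its closed-loop map. Then $F(14)\le13.5$. Also, the input equals $-1$ at some $x_1\in(0,14)$, where

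$$F(x_1)=2x_1-1+2\sin1>x_1.$$

Hence $F$ has a nonzero fixed point.

### D. Sharpness

The following examples are in continuous time, with $V=|z|$ and $\operatorname{sat}(y):=\max\{-1,\min\{1,y\}\}$.

*The encoder must change.* Take $\dot x=x+u+\gamma\operatorname{sat}(\rho x/\gamma)$, with $E(x)=x$, $f_z=z+u$, and $\pi(z)=-(1+\rho)z$. All hypotheses of Theorem 4 hold for $\delta>\gamma$. Yet $x=\gamma/\rho$ is an equilibrium under $\pi\circ E$, so the offset in (1) is attained.

*The remaining offset and the radius are optimal.* For $m\ge0$, take

$$\dot\xi=m\xi+u+\gamma\operatorname{sat}(y),\qquad\dot y=0,\qquad E=\xi,\qquad f_z=mz+u,\qquad\pi(z)=-(m+\rho)z.$$

Start at $y=1$, and apply $u_t=\pi(z_t)$ for any bounded signal $z_t$ that keeps $\xi_t-z_t$ bounded. The time average of $\dot\xi=m(\xi-z)-\rho z+\gamma$ tends to zero, so

$$m\limsup_{t\to\infty}|\xi_t-z_t|+\rho\limsup_{t\to\infty}V(z_t)\ge\gamma.$$

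For $m=0$, no bounded correction of the encoder improves the offset $L\gamma_{\rm c}/\rho$. For $m>0$, removing the offset requires a correction of at least $\gamma/m$, and Theorem 1 achieves every larger radius.

## VIII. Conclusion and Future Work

Under a hyperbolic splitting with $\gamma<m\delta$, errors in contracting and expanding latent directions can be absorbed into the encoder, leaving only the center error in the offset. With the compactness, isolation, and nondegeneracy conditions of Section V, the guarantee extends to the full state.

Several questions remain open. The refined encoder uses the true dynamics, and we have not analyzed its robustness to noise or how to learn it from data. Theorem 3 gives sufficient conditions for convergence inside $E^{-1}(0)$, but we have not verified them for the learned cartpole model of [1], where this behavior was observed. It would also be useful to know when the refined encoder can be chosen continuous on all of $\mathcal X$.
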